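# Kernel Regression for $\tilde\rho$-mixing Observations: a Corrected Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arfi (2011) states that the Nadaraya–Watson estimate converges almost surely, uniformly over expanding balls of $\mathbb R^d$, for stationary $\tilde\rho$-mixing observations whose response has a moment of order $b>2$. That statement is false in general, even for independent observations. Under its regularity and bandwidth assumptions, with the pairs $(X_t,Y_t)$ mixing, we give a short proof of the convergence whenever $\liminf n^{1-1/b}h_n^d\gamma_n>0$. Here $h_n$ is the bandwidth and $\gamma_n$ is the lower bound for the density on the ball. Whenever this condition fails, we construct a counterexample. It follows that the original statement holds with no added condition exactly when $b\le(3d+2+\sqrt{9d^2-4d-4})/2$.

**Keywords:** Kernel Estimate, Regression, $\tilde\rho$-mixing, Uniform Consistency.
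**Mathematics Subject Classifications:** 62G08, 62G20, 60F15.

## 1. Introduction

Consider a strictly stationary sequence $(X_t,Y_t)_{t\ge1}$ of copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X$ has density $f$. Nadaraya (1964) and Watson (1964) estimate $r(x)=E(Y\mid X=x)$ by

$$r_n(x)=\sum_{t=1}^nY_tK\Big(\frac{x-X_t}{h_n}\Big)\Big/\sum_{t=1}^nK\Big(\frac{x-X_t}{h_n}\Big).$$

The bandwidths $h_n>0$ tend to zero. The kernel $K$ is bounded and strictly positive, $\int K=1$, and $\|z\|K(z)\to0$ as $\|z\|\to\infty$.

Uniform convergence of $r_n$ was studied by Einmahl and Mason (2005) for independent data on a fixed compact set, and by Hansen (2008) for strongly mixing data on expanding sets. Wang *et al.* (2012) treat fixed designs with $\tilde\rho$-mixing errors by truncation and Rosenthal's inequality. The closest work is Theorem 2.1 of Arfi (2011), on random designs, $\tilde\rho$-mixing and expanding balls.

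That theorem cannot be proved in its printed generality, because it has counterexamples. (Its proof, in displays (3.2)–(3.4), controls deviations of size $\varepsilon n^\alpha$ with $\alpha>1$, where size $\varepsilon$ is needed.) We prove it for every choice of $d$, $b$, $K$, $(h_n)$ and $(\gamma_n)$ for which it is true, and disprove it for every other choice.

The convergence proof treats a single sum, normalized by the local sample size $nh_n^df(x)$. Truncating the summands slightly below that size allows one fixed moment to control all points of a polynomial grid. No exponential inequality, maximal inequality or second-order expansion of the bias is needed. The moment inequality is proved here from Khintchine's inequality.

Truncation followed by a grid is a standard scheme, used by both Hansen and Arfi. Normalization by powers of the density appears in Giné, Koltchinskii and Zinn (2004).

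## 2. Preliminaries and Assumptions

For $S\subset\mathbb N$ put $\mathcal F_S=\sigma((X_t,Y_t),\,t\in S)$. Let $\tilde\rho(k)$ be the supremum of $\operatorname{corr}(U,V)$ over $U\in L_2(\mathcal F_S)$, $V\in L_2(\mathcal F_T)$ and finite sets $S,T$ with $\operatorname{dist}(S,T)\ge k$.

**Definition 2.1.** The observations are $\tilde\rho$-mixing when $\tilde\rho(k)<1$ for some $k\ge1$.

The following assumptions are all among those of Arfi's theorem.

**A1** The sequence $(X_t,Y_t)$ is strictly stationary and $\tilde\rho$-mixing.

**A2** $f$ is bounded, and $f\ge\gamma_n>0$ on $C_n=\{x:\|x\|\le c_n\}$, where $c_n\to\infty$.

**A3** $E|Y|^b<\infty$, where $b>2$.

**A4** $\operatorname{var}(Y\mid X=x)$ is bounded, and $r$ is bounded and Lipschitz.

**A5** $f$ is twice differentiable, with bounded second derivatives.

**A6** $|K(z)-K(z')|\le L_K\|z-z'\|^\kappa$ for some $\kappa\in(0,1]$, and $\int\|z\|K(z)\,dz<\infty$.

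Arfi writes A1 for "the observed process $(X_t)$". It has to be understood for the pairs. Otherwise one could take independent $X_t$ and let every $Y_t$ equal one independent random sign, which gives $r=0$ and $|r_n|=1$. He also takes $K$ even, of bounded variation and with a finite second moment. We do not need these properties.

His bandwidth condition is that, for some nondecreasing unbounded sequence with $1\le y_n\le n/2$ for $n\ge2$,

$$\frac{nh_n^d}{y_n\log n}\to\infty,\qquad \gamma_nh_n^dy_n^{b/2}\to\infty,\qquad \sup_n\frac{y_nh_n}{\gamma_n}<\infty.\tag{B}$$

His conclusion is

$$\sup_{x\in C_n}|r_n(x)-r(x)|\to0\quad\text{a.s.}\tag{U}$$

Note that (B) implies $h_n/\gamma_n\to0$. Also, A2 implies $\gamma_n\operatorname{vol}(C_n)\le1$, so $\gamma_n\to0$.

## 3. Main Result

Put $m_n=nh_n^d\gamma_n$.

**Theorem 3.1.** *Assume A1–A6, $h_n/\gamma_n\to0$ and*

$$\liminf_{n\to\infty}\,m_n/n^{1/b}>0.\tag{C}$$

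*Then* (U) *holds.*

Condition (C) cannot be weakened.

**Proposition 3.2.** *Fix $d\ge1$, $b>2$, a kernel satisfying A6, and positive sequences $h_n,\gamma_n\to0$ for which* (C) *fails. There are radii $c_n$ and i.i.d. observations satisfying A1–A5 for which* (U) *fails, even in probability.*

These two results settle Arfi's statement. Put $b_d=(3d+2+\sqrt{9d^2-4d-4})/2$, so that $b_1=3$.

**Corollary 3.3.**

(a) *If $2<b\le b_d$, then A1–A6 and* (B) *imply* (U). *The same is true for every $b>2$ if $\liminf nh_n^{d+1}>0$.*

(b) *If $b>b_d$, then for every kernel satisfying A6 there are sequences satisfying* (B) *and i.i.d. observations satisfying A1–A5 for which* (U) *fails.*

For example, take $d=1$, $b=4$, the Gaussian kernel, $h_n=n^{-0.58}$, $\gamma_n=n^{-0.18}$ and $y_n=(n/2)^{0.4}$. Then (B) holds, but $m_n=n^{0.24}$ violates (C).

## 4. Preliminary Results

In this section the hypotheses of Theorem 3.1 are in force. The letters $c,C$ denote positive constants that do not depend on $n$ or $x$. For $x\in C_n$ write

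$$\mu=\mu_n(x)=nh_n^df(x),\qquad Z_t=Y_tK\Big(\frac{x-X_t}{h_n}\Big),\qquad G_n(x)=\frac1\mu\sum_{t=1}^nZ_t.$$

It suffices to prove

$$\sup_{C_n}|G_n-r|\to0\quad\text{a.s.}\tag{4.1}$$

Indeed, $r_n=G_n/F_n$, where $F_n$ is $G_n$ computed with $Y_t\equiv1$. These responses also satisfy the assumptions, so (4.1) gives $\sup_{C_n}|F_n-1|\to0$ a.s. Since $r$ is bounded, (U) follows.

We record three elementary facts. First, $f$ and its second derivatives are bounded, so $f$ is Lipschitz, and hence so is $rf$. Second, for large $n$ and all $x\in C_n$,

$$1/n\le h_n\le\gamma_n\le f(x),\qquad cn^{1/b}\le\mu\le n.\tag{4.2}$$

Third, A3 gives $\sum_tP(|Y_t|>t^{1/b})<\infty$. By the Borel–Cantelli lemma, almost surely,

$$\max_{t\le n}|Y_t|\le n^{1/b}\quad\text{for all large }n.\tag{4.3}$$

For $0<\delta<1/2$ we use the decomposition

$$G_n(x)=\frac1\mu\sum_{t=1}^n\xi_t+R_n(x),\qquad \xi_t=Z_t\mathbf 1\{|Z_t|\le\mu^{1-\delta}\}.$$

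**Lemma 4.1.** *Assume A1 and let $q\in\{2,4,8,\dots\}$. For finitely many bounded variables $\zeta_t$, each a function of $(X_t,Y_t)$, put $s_p=(\sum_tE|\zeta_t|^p)^{1/p}$. Then*

$$\Big\|\sum_t(\zeta_t-E\zeta_t)\Big\|_q\le C(s_2+s_q),$$

*where $C$ depends only on $q$ and the mixing coefficients.*

This Rosenthal inequality is known; see Bryc and Smoleński (1993), Peligrad and Gut (1999), and Utev and Peligrad (2003). The splitting by signs in the proof below goes back to Bradley (1992) and to Bryc and Smoleński.

**Lemma 4.2.** *Under the hypotheses of Theorem 3.1, $\sup_{C_n}|R_n|\to0$ a.s. for every sufficiently small $\delta>0$.*

If $m_n\ge cn^\beta$ for some $\beta>1/b$, Lemma 4.2 is immediate: when $\beta(1-\delta)>1/b$, (4.3) shows that $R_n$ eventually vanishes on $C_n$. The proof in Section 5 is needed only at the boundary of (C). In Corollary 3.3(a), that means only for $b=b_d$.

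## 5. Proofs

### Proof of Lemma 4.1

Choose $k$ with $\rho=\tilde\rho(k)<1$. By the triangle inequality we may assume that all indices lie in one residue class modulo $k$. We may also assume $E\zeta_t=0$, since centering at most doubles $s_p$. Put $\sigma=s_2+s_q$. Hölder's inequality gives $s_p\le\sigma$ for $2\le p\le q$. We argue by induction on $q$.

We have $\|\sum\zeta_t^2\|_{q/2}\le C\sigma^2$. This is trivial for $q=2$. For $q\ge4$, the induction hypothesis applied to $\zeta_t^2$ bounds the norm by $s_2^2+C(s_4^2+s_q^2)$.

By Khintchine's inequality, the average of $E|\sum\pm\zeta_t|^q$ over all choices of signs is at most $CE(\sum\zeta_t^2)^{q/2}$. So the indices can be split into two sets $S,T$ whose sums $U,V$ satisfy

$$\|U-V\|_q\le C\sigma.$$

Label the sets so that $\|V\|_q\le\|U\|_q$.

For $H\in L_2(\mathcal F_T)$, the identity $\operatorname{var}E(H\mid\mathcal F_S)=\operatorname{cov}(H,E(H\mid\mathcal F_S))$ and the definition of $\rho$ give

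$$\|E(H\mid\mathcal F_S)\|_2\le\rho\|H\|_2+|EH|.$$

If $q=2$, take $H=V$. If $q\ge4$, take $H=|V|^{q/2}$, and use Jensen's inequality and the inductive bound $\|V\|_{q/2}\le C\sigma$. In both cases

$$\|E(V\mid\mathcal F_S)\|_q\le\rho^{2/q}\|V\|_q+C\sigma.$$

Since $U=E(U-V\mid\mathcal F_S)+E(V\mid\mathcal F_S)$, we get $\|U\|_q\le C\sigma+\rho^{2/q}\|U\|_q$. As $\rho<1$, it follows that $\|U+V\|_q\le2\|U\|_q\le C\sigma$. ∎

### Proof of Lemma 4.2

Take $\delta<1/(2d+5)$, and let $q>b$ be a power of two. For $N\in\{2,4,8,\dots\}$ put

$$L=N^{1/b},\qquad \eta_t=|Y_t|\mathbf 1\{L^{3/4}<|Y_t|\le L\}.$$

Call a half-open dyadic cube $Q$ of side at most $N$ *light* if $NP(X\in Q,\,|Y|>L^{3/4})\le1$. Let $T_N$ be the supremum of $\sum_{t\le N}\eta_t\mathbf 1_Q(X_t)$ over light cubes.

For a light $Q$ and $\zeta_t=\eta_t\mathbf 1_Q(X_t)$, we have $\sum_{t\le N}P(\zeta_t\ne0)\le1$. Hence $s_1,s_2\le s_q$ by Hölder's inequality, and Lemma 4.1 gives

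$$E\Big(\sum_{t\le N}\zeta_t\Big)^q\le CN\,E[\eta_1^q\mathbf 1_Q(X_1)].$$

Every light cube lies in a maximal one, and the maximal ones are disjoint. Summing over them gives $ET_N^q\le CN\,E\eta_1^q$. Therefore, as in the Marcinkiewicz–Zygmund strong law,

$$\sum_NE(T_N/L)^q\le C\,E\Big[|Y|^q\sum_{N\ge|Y|^b}N^{1-q/b}\Big]\le C\,E|Y|^b<\infty,$$

where the sums run over powers of two. Thus $T_N/L\to0$ a.s.

Now let $n$ be large, with $N/2<n\le N$, and let $x\in C_n$. If no term is truncated, then $R_n(x)=0$. Otherwise consider any $t\le n$ with $|Z_t|>\mu^{1-\delta}$. By (4.2) and (4.3) we have $|Y_t|\le L\le C\mu$, so

$$c\mu^{1-\delta}\le|Y_t|\le L,\qquad K\Big(\frac{x-X_t}{h_n}\Big)\ge c\mu^{-\delta}.\tag{5.1}$$

The first relation gives $|Y_t|\ge cL^{1-\delta}>L^{3/4}$, so $|Y_t|=\eta_t$. The second gives $\|x-X_t\|\le Ch_n\mu^\delta$, because $\|z\|K(z)$ is bounded.

Cover this ball around $x$ by at most $2^d$ dyadic cubes that meet it and have side at most $Ch_n\mu^\delta\le N$. On each such cube $Q$ we have $f\le f(x)+Ch_n\mu^\delta\le C\mu^\delta f(x)$. Since $E(Y^2\mid X)$ is bounded, Chebyshev's inequality and (5.1) give

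$$NP(X\in Q,\,|Y|>L^{3/4})\le C\mu^{1+(d+1)\delta}L^{-3/2}\le C\mu^{(d+5/2)\delta-1/2}\le1$$

for large $n$, uniformly in $x$. These cubes are therefore light, and

$$|R_n(x)|\le2^d\|K\|_\infty T_N/\mu\le CT_N/L\to0.\qquad∎$$

### Proof of Theorem 3.1

Fix $\delta$ as in Lemma 4.2. All bounds below hold for large $n$, uniformly in $x\in C_n$.

*The mean.* Since $K$ and $E(Y^2\mid X)$ are bounded and $f$ is Lipschitz,

$$nEZ_1^2\le Cnh_n^d\int K(z)f(x-h_nz)\,dz\le Cnh_n^d(f(x)+h_n)\le C\mu.\tag{5.2}$$

Since $rf$ is Lipschitz,

$$\frac n\mu EZ_1=\frac1{f(x)}\int K(z)(rf)(x-h_nz)\,dz=r(x)+O(h_n/\gamma_n).$$

Replacing $Z_1$ by $\xi_1$ changes this by at most $nEZ_1^2/\mu^{2-\delta}\le C\mu^{\delta-1}$. Hence

$$\sup_{x\in C_n}\Big|\frac n\mu E\xi_1-r(x)\Big|\to0.\tag{5.3}$$

*One point.* For $\zeta_t=\xi_t$, (5.2) and $|\xi_t|\le\mu^{1-\delta}$ give $s_2+s_q\le C\mu^{1-\delta}$. By Lemma 4.1 and Markov's inequality, for each $\varepsilon>0$ and $q\in\{2,4,8,\dots\}$,

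$$P\Big(\Big|\sum_{t=1}^n(\xi_t-E\xi_t)\Big|>\varepsilon\mu\Big)\le C_{q,\varepsilon}\,\mu^{-\delta q}\le C'_{q,\varepsilon}\,n^{-\delta q/b}.\tag{5.4}$$

*All points.* The ball $C_n$ has volume at most $1/\gamma_n\le n$. It therefore contains an $n^{-(d+4)/\kappa}$-net with at most $Cn^a$ points, where $a=1+d(d+4)/\kappa$. Choose $q$ with $\delta q/b>a+1$. Then the bounds (5.4) are summable over the net and over $n$. The Borel–Cantelli lemma, (5.3) and Lemma 4.2 show that the maximum of $|G_n-r|$ over the net tends to zero a.s.

On $C_n$, the function $1/f$ is bounded by $n$ and has Lipschitz constant at most $Cn^2$. Together with A6, (4.2) and (4.3), this gives

$$|G_n(x)-G_n(x')|\le Cn^{d+3}\|x-x'\|^\kappa\qquad(x,x'\in C_n,\ \|x-x'\|\le1).$$

So $G_n-r$ changes by $O(1/n)$ between any point of $C_n$ and the nearest point of the net. This proves (4.1), and hence the theorem. ∎

### Proof of Proposition 3.2

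We arrange that one large response often falls where the other observations carry too little weight to offset it. Since (C) fails, there are $n_1<n_2<\cdots$ such that

$$\gamma_{n_j}\le2^{-j},\qquad a_j:=1+3^jm_{n_j}\le(6^{-j}n_j)^{1/b}.$$

*The model.* Let $f=\sum_{j\ge0}2^{-j-1}\varphi_j$, where $\varphi_j$ is the $N(0,\sigma_j^2I)$ density. Take $\sigma_0$ so small that $f(0)>\sup_n\gamma_n$, and put

$$\sigma_j^d=(2\pi)^{-d/2}e^{-1/2}\,2^{-j-1}/\gamma_{n_j}\qquad(j\ge1).$$

The $\sigma_j$ are bounded away from zero, so $f$ is bounded and satisfies A5. The sets $C_n=\{f\ge\gamma_n\}$ are centered balls whose radii tend to infinity, so A2 holds. Moreover $C_{n_j}$ contains the ball of radius $\sigma_j$, whence $\operatorname{vol}(C_{n_j})\ge c2^{-j}/\gamma_{n_j}$.

Let $Y$ be independent of $X$. For each $j\ge1$, its law puts mass $3^j/(2n_j)$ at each of $\pm a_j$, and the remaining mass is at $0$. This is possible, and $E|Y|^b\le1$, because

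$$\sum_j3^j/n_j\le\sum_j3^ja_j^b/n_j\le1.$$

Independent copies of $(X,Y)$ then satisfy A1–A5, with $r=0$.

*Failure of convergence.* Let $n=n_j$ with $j$ large. The function $\lambda(x)=nEK((x-X)/h_n)$ has integral $nh_n^d$. Hence $\{\lambda>a_j/4\}$ has volume at most $4nh_n^d/a_j\le4\cdot3^{-j}/\gamma_n$, and

$$P(X\in C_n,\ \lambda(X)\le a_j/4)\ge c2^{-j}-4\cdot3^{-j}\ge3^{-j}.$$

Now $P(|Y|=a_j)\ge3^j/n$, and $X$ has no atoms. So there is a set $D\subset C_n\cap\{\lambda\le a_j/4\}$ for which each event $H_t=\{X_t\in D,\ |Y_t|=a_j\}$ has probability exactly $1/(2n)$.

For $t\le n$, let $H_t'$ be the event that $H_t$ is the only one of $H_1,\dots,H_n$ to occur and that

$$\sum_{s\le n,\ s\ne t}K\Big(\frac{X_t-X_s}{h_n}\Big)\le a_j.$$

Independence, a union bound and Markov's inequality give $P(H_t'\mid H_t)\ge1-\frac12-\frac14$. The events $H_t'$ are disjoint, so their union has probability at least $1/8$.

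On $H_t'$, the denominator of $r_n(X_t)$ is at most $K(0)+a_j$. The event $H_t'$ does not involve the sign of $Y_t$. At least one of the two equally likely signs makes the numerator at least $a_jK(0)$ in absolute value. Since $a_j\ge1$,

$$P\Big(\sup_{C_n}|r_n-r|\ge\frac{K(0)}{K(0)+1}\Big)\ge\frac1{16}$$

for $n=n_j$ and all large $j$. ∎

### Proof of Corollary 3.3

Put $\Delta=db+4d+2$ and $\theta=(4d+2-b)/\Delta$. The inequality $\theta\ge1/b$ is equivalent to

$$b^2-(3d+2)b+4d+2\le0.$$

This quadratic is nonpositive at $2$ and at $2d$, and its larger root is $b_d$. Thus $b_d\ge2d$, and for $b>2$ we have $\theta\ge1/b$ exactly when $b\le b_d$.

(a) For large $n$, condition (B) gives

$$h_n^d\ge y_n/n,\qquad y_n\ge(n/m_n)^{2/b},\qquad m_n\ge c\,nh_n^{d+1}y_n.$$

Combining the three inequalities,

$$m_n^d\ge c\,n^{-1}y_n^{2d+1}\ge c\,n^{-1}(n/m_n)^{(4d+2)/b},$$

that is, $m_n\ge cn^\theta$. This gives (C) when $b\le b_d$.

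If instead $\liminf nh_n^{d+1}>0$, the last two of the three inequalities give $m_n\ge c(n/m_n)^{2/b}$. So $m_n\ge cn^{2/(b+2)}$, and (C) holds because $2/(b+2)>1/b$. In both cases Theorem 3.1 applies.

(b) Put $u=(2d+2)/\Delta$ and $\tau_0=(b+2)/\Delta$. Since $b>b_d\ge2d$, we have $0<u<\tau_0<1/d$. For $\tau\in(u,\tau_0)$ take

$$h_n=n^{-\tau},\qquad \gamma_n=n^{u-\tau},\qquad y_n=(n/2)^u.$$

Then $nh_n\to\infty$, the ratio $y_nh_n/\gamma_n$ is constant, and

$$nh_n^d/y_n\asymp n^{d(\tau_0-\tau)},\qquad \gamma_nh_n^dy_n^{b/2}\asymp n^{(d+1)(\tau_0-\tau)}.$$

So (B) holds. On the other hand, $m_n=n^{\theta+(d+1)(\tau_0-\tau)}$ with $\theta<1/b$. Thus (C) fails for $\tau$ close to $\tau_0$, and Proposition 3.2 applies. ∎

**Remark.** Arfi's proof uses conditions absent from his statement: $\gamma_n$ is a power of $n$, $h_n=n^{-\tau}$ with $\tau<1/2$, and $\sum ny_n^{-b}<\infty$. For $d=1$, Corollary 3.3(a) covers these choices for every $b>2$. For $d\ge2$ and $b>4d+2$, the counterexample above satisfies all of them, so adding them does not repair the statement.
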